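# Exact Reverse Diffusion from an Inexact Initial State: The Error Threshold for Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Mo, Zhou and Dasgupta (2026) showed that the denoising process of DDPM retraces the forward trajectory exactly when it is given the backward noise and the true initial state $x_0$. We ask whether some exact reverse still returns exactly the right state when it is given a wrong $x_0$. If the noise and the state have the same dimension $n$, every exact reverse fails with probability one. One idle noise coordinate removes this obstruction. For an error of size $\delta$ in signal-to-noise units, the least failure probability for DDPM and SMLD is then of order $\min\{1,\delta\sqrt{\min(n,N_{\rm eff})}\}$, where $N_{\rm eff}$ is the effective number of steps. We extend the lower bound to matrix-valued forward processes. For reverses with memory we also find the exact first-order constant in the limit of small steps. In particular, any co-adapted coupling of Brownian motions from all points of $\mathbb R^n$ loses a factor of order $\sqrt n$ against total variation, and coalescing each coordinate of a random basis separately is optimal to first order.

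## Introduction

A diffusion model corrupts data with Gaussian noise and then undoes the corruption step by step (Song and Ermon, 2019; Ho et al., 2020). Building on Dasgupta et al. (2026), Mo et al. (2026) gave this a pathwise meaning. They transform the forward noise bijectively into independent backward noise, and the DDPM recursion driven by that noise reproduces the forward states, provided it knows $x_0$. They close with two observations: the transformation is not unique, and in practice $x_0$ is only estimated.

We put these observations together. The choice of transformation has no effect on the law of a generated sample, but it determines how two runs with the same backward noise are related. *Can it be chosen so that a forward state is recovered exactly, with high probability, although $x_0$ is wrong? How wrong may $x_0$ be?*

With one idle noise coordinate it can, and we determine the tolerance up to universal constants for every dimension and every scalar noise schedule. A single reverse step tolerates a normalized error of order $1$. Splitting it into $N$ steps with equal increments of signal-to-noise ratio lowers the tolerance to $N^{-1/2}$, until it stops falling at $n^{-1/2}$. The distributions at the two ends do not change during this refinement.

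The problem is one of coupling Gaussian random walks under two constraints. The coupling must proceed step by step, and it must serve all starting points at once. Each constraint alone costs at most a constant factor.

- For one prescribed pair of starting points, reflection coupling proceeds step by step and attains the total variation distance (Lindvall and Rogers, 1986). De Bortoli et al. (2025) use it in diffusion sampling.
- In a single step, all starting points can be coupled within a factor of two of total variation (Angel and Spinka, 2019; Li and Anantharam, 2019a). Such couplings are used in speculative decoding (Daliri et al., 2024) and for Markov chains (Phan et al., 2026).

The closest work is that of Li and Anantharam (2019b), who couple Brownian motions from all points of the line within a constant factor of optimal. Banerjee and Kendall (2016) show that step-by-step couplings can be inefficient for a single pair of degenerate diffusions. For ordinary Gaussian walks under both constraints, we know of no earlier lower bound that grows with the dimension.

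Our upper bounds adapt the Poisson representation of Li and El Gamal (2018) and the coalescing flow of Arratia (1979). The main contribution is the two matching lower bounds. The first compares motion along and across the sides of a random triangle. Such a comparison is familiar for isotropic Brownian flows (Le Jan, 1985; Baxendale and Harris, 1986), and we obtain one for arbitrary adaptive couplings. The second bound measures the area of the walls between starting points with different outputs. Partitions of space can have far less area than cubes (Kindler et al., 2008), but small steps cannot exploit this.

Section 1 turns the reverse trajectory into a random walk. Section 2 defines exact recovery and shows that it needs an idle coordinate. Section 3 constructs tolerant reverses, and Section 4 establishes their optimality. The longer proofs are in the appendices.

## 1. Reverse Increments Given $x_0$

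Let

$$x_t=A_tx_{t-1}+B_tu_t,\qquad 1\le t\le T, \tag{1}$$

where the $u_t\sim\mathcal N(0,I_m)$ are independent, $A_t\in\mathbb R^{n\times n}$ is invertible, and $B_t\in\mathbb R^{n\times m}$ has rank $n$. After rotating $u_t$, we may assume that the last $m-n$ columns of $B_t$ vanish. We call the corresponding noise coordinates *idle*. Adding one does not change the states. Throughout, $x_0$ is a fixed parameter.

Put $\bar A_t=A_t\cdots A_1$, $\Sigma_t=\operatorname{Var}(x_t)$ and $\Gamma_t=\bar A_t^\top\Sigma_t^{-1}\bar A_t$. We study the reverse process from time $r$ down to time $s$, where $1\le s<r\le T$. Write $N=r-s$ and $G=\Gamma_s-\Gamma_r$.

**Lemma 1.** *We have $\Gamma_{t-1}\succ\Gamma_t$ for $t\ge2$. For $0\le k\le N$ and $t=r-k$, define*

$$X_k=G^{-1/2}\big(\Gamma_t\bar A_t^{-1}x_t+(\Gamma_s-\Gamma_t)x_0\big). \tag{2}$$

*Given $x_{r-k+1}$, the increment $\xi_k=X_k-X_{k-1}$ has law $\mathcal N(0,\Delta_k)$, where*

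$$\Delta_k=G^{-1/2}(\Gamma_{r-k}-\Gamma_{r-k+1})G^{-1/2},\qquad \sum_{k=1}^N\Delta_k=I.$$

*Proof.* See Appendix A. ∎

The endpoint $X_N$ is an invertible function of $x_s$ alone. Replacing $x_0$ by $\hat x_0$ moves the starting point $X_0$ by $G^{1/2}(\hat x_0-x_0)$. The length of this vector is the *normalized error*.

We call the process *scalar* if $\Gamma_t=\gamma_tI$. This covers DDPM, with $\gamma_t=\bar\alpha_t/(1-\bar\alpha_t)$, and score matching with Langevin dynamics (SMLD), with $\gamma_t=\sigma_t^{-2}$. Then $\Delta_k=\lambda_kI$, and we set

$$N_{\rm eff}=\frac1{\max_k\lambda_k}=\frac{\gamma_s-\gamma_r}{\max_{s<t\le r}(\gamma_{t-1}-\gamma_t)}.$$

## 2. Exact Recovery Conditions

**Definition 1.** An *exact reverse* consists of Borel maps $\psi_t(x_t,x_0,\cdot)$ and $H_t(x_t,x_0,\cdot)$ from $\mathbb R^m$ to itself, for $s<t\le r$, jointly Borel in all arguments. For every $(x_t,x_0)$, the first sends $\mathcal N(0,I_m)$ to the conditional law of $u_t$, and the second is its inverse off null sets. The backward noise and the reverse step are

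$$v_t=H_t(x_t,x_0,u_t),\qquad R_t(x_t,x_0,v_t)=A_t^{-1}\big(x_t-B_t\psi_t(x_t,x_0,v_t)\big).$$

In an exact reverse *with memory*, the maps may also depend on $x_r$ and $v_{t+1},\dots,v_r$.

Given $x_t$, the noise $u_t$ is independent of $u_{t+1},\dots,u_T$. Hence $v_t$ is standard Gaussian and independent of $(x_t,\dots,x_T,v_{t+1},\dots,v_r)$, and $x_{t-1}=R_t(x_t,x_0,v_t)$ almost surely. These are the three conditions of Mo et al. (2026). As in their construction, the law of $v_t$ does not depend on $x_0$. We drop their differentiability requirement, so our lower bounds cover more maps, but our constructions are discontinuous.

Now run the recursion with the true backward noise and a wrong initial state:

$$\hat x_r=x_r,\qquad \hat x_{t-1}=R_t(\hat x_t,\hat x_0,v_t).$$

The least worst-case probability of failing to recover $x_s$ is

$$p(\delta)=\inf_{\text{exact reverses}}\ \sup\Big\{\mathbb P(\hat x_s\ne x_s\mid x_r):\ x_r,x_0,\hat x_0\in\mathbb R^n,\ |G^{1/2}(\hat x_0-x_0)|\le\delta\Big\}.$$

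Allowing memory gives $p_{\rm mem}(\delta)\le p(\delta)$. The reverse may be tuned to $\delta$.

**Definition 2.** A *causal coupling* is a family $X_k(a)=a+\xi_1(a)+\dots+\xi_k(a)$, for $a\in\mathbb R^n$ and $0\le k\le N$, together with a filtration $(\mathcal F_k)$. Each $\xi_k$ is jointly measurable with respect to $a$ and $\mathcal F_k$. For every $a$, the vector $\xi_k(a)$ has law $\mathcal N(0,\Delta_k)$ and is independent of $\mathcal F_{k-1}$. We write $d(a,b)=\mathbb P(X_N(a)\ne X_N(b))$.

Fix $x_r$ and run an exact reverse, with or without memory, for all values of $x_0$ at once. By Lemma 1, the coordinates (2) form a causal coupling with $\mathcal F_k=\sigma(v_r,\dots,v_{r-k+1})$. The failure probability is $d$.

Let $\tau(x)=2\Phi(x/2)-1$, where $\Phi$ is the standard normal distribution function. This is the total variation distance between unit Gaussians whose means are $x$ apart. It is concave on $[0,\infty)$, with $\tau(x)\le x/\sqrt{2\pi}$ and $1-\tau(x)\le e^{-x^2/8}$. The covariance remaining after step $k$ is at most $I$, so

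$$\mathbb P\big(X_N(a)\ne X_N(b)\mid\mathcal F_k\big)\ge\tau\big(|X_k(a)-X_k(b)|\big). \tag{3}$$

The triangle inequality for $d$ gives

$$p(\delta)\le\lceil\delta/\delta'\rceil\,p(\delta'), \tag{4}$$

and the same holds for $p_{\rm mem}$.

**Proposition 1.** *If $m=n$ and $\hat x_0\ne x_0$, then $\hat x_s\ne x_s$ almost surely for every exact reverse, even with memory.*

*Proof.* See Appendix A. ∎

## 3. Constructing Error-Tolerant Exact Reverses

The obstruction in Proposition 1 is bijectivity. An idle coordinate removes it by storing the part of the backward noise that the state does not record.

**Lemma 2.** *Let $m>n$. Suppose that the step from time $t=r-k+1$ is given by a Borel rule $X_k=f_k(x_t,x_0,\omega_k)$, with independent seeds $\omega_k$ in standard Borel spaces. Suppose that this rule has law $\mathcal N(X_{k-1},\Delta_k)$ for every $(x_t,x_0)$. Then some exact reverse follows the rule, with $\omega_k$ a fixed function of $v_t$. If the rule also depends on $x_r$ and earlier seeds, the same holds with memory.*

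*Proof.* See Appendix B. ∎

Let $\kappa_n=\mathbb E|U_1|$ for $U$ uniform on the unit sphere of $\mathbb R^n$, and put

$$c_n=\frac{n\kappa_n}{\sqrt{2\pi}}.$$

Thus $c_1=1/\sqrt{2\pi}$, $c_2=(4/\pi)c_1$, and $c_n\sim\sqrt n/\pi$.

**Proposition 2.** *Let $m>n$ and $\delta>0$.*

1. *For a scalar process, $p(\delta)\le\delta\sqrt{N_{\rm eff}/\pi}$.*
2. *If all $\Gamma_t$ are diagonal, $p(\delta)\le\delta\sqrt{n/\pi}$.*
3. *For a scalar process with $N\ge2$, $p_{\rm mem}(\delta)\le c_n\delta/\sqrt{1-\lambda_1}$.*

*Proof.* See Appendix B. ∎

The first construction corrects all coordinates together in the largest step. The other two use every step and correct each coordinate separately.

## 4. The Error Threshold in DDPM and Beyond

We write $c$ and $C$ for positive universal constants.

### 4.1 The Threshold for DDPM and SMLD

One might hope to combine the advantages of these constructions and tolerate errors of order $1$. In fact, the better of the first two is already optimal up to a constant.

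**Theorem 1.** *Consider a scalar process with $m>n$. For $\delta>0$, put $z=\delta\sqrt{\min(n,N_{\rm eff})}$. Then*

$$c\min(1,z)\le p_{\rm mem}(\delta)\le p(\delta)\le\min(1,z/\sqrt\pi),$$

*and*

$$1-p_{\rm mem}(\delta)\le C\,\frac{\sqrt{\log(2+z)}}{z}.$$

*Proof.* Combine Proposition 2 with Theorem 2 below, as detailed at the end of Appendix C. ∎

**Remark 1.** The best recovery probability tends to one when $z\to0$ and to zero when $z\to\infty$. For SMLD with geometric noise levels $\gamma_t=\gamma_1\rho^{t-1}$, we have $N_{\rm eff}=(1-\rho^N)/(1-\rho)$. Refining the grid between two fixed noise levels therefore lowers the tolerance to order $n^{-1/2}$.

### 4.2 General Forward Processes

**Theorem 2.** *Consider any process (1). Let $\mu=\mathbb E\max_k|\xi_k|^2$ for independent $\xi_k\sim\mathcal N(0,\Delta_k)$, and put $z=\delta\sqrt{n/(1+\mu)}$. Then, for every $\delta>0$,*

$$p_{\rm mem}(\delta)\ge c\min(1,z),\qquad 1-p_{\rm mem}(\delta)\le C\,\frac{\sqrt{\log(2+z)}}{z}.$$

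*Proof.* See Appendix C. ∎

Thus, once the steps are small enough that $\mu\le1$, no choice of matrices $A_t,B_t$ gives a normalized tolerance of larger order than diagonal matrices do.

### 4.3 The Sharp Constant for Small Steps

**Theorem 3.** *For any process (1), the limit $L=\lim_{\delta\downarrow0}p_{\rm mem}(\delta)/\delta$ exists in $(0,\infty]$. With $\eta=\max_k\operatorname{tr}\Delta_k$,*

$$L\ge c_n\big(1-2(n\eta)^{1/3}\big).$$

*For scalar processes with $m>n$ and $n$ fixed, $L\to c_n$ as $N_{\rm eff}\to\infty$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Let $W_t(a)$, $a\in\mathbb R^n$, be Brownian motions with respect to one filtration $(\mathcal F_t)$, with $W_0(a)=a$ and with $W_t$ jointly measurable with respect to $a$ and $\mathcal F_t$. For every $\delta>0$, some pair at distance $\delta$ satisfies*

$$\mathbb P\big(W_1(a)=W_1(b)\big)\le C\,\frac{\sqrt{\log(2+\delta\sqrt n)}}{\delta\sqrt n}.$$

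*Moreover, over all such families,*

$$\inf\ \sup_{a\ne b}\frac{\mathbb P(W_1(a)\ne W_1(b))}{|a-b|}=c_n.$$

*Proof.* Sampling at times $k/N$ gives a causal coupling, and Appendices C and D apply to all causal couplings. Take $N=n$ for the first claim, and $N\to\infty$ for the lower bound in the second. The construction for Proposition 2(3) runs in continuous time and gives the upper bound as $\lambda_1\to0$. ∎

## Conclusion

An exact reverse can recover a forward state exactly from a wrong initial state, provided that the noise has an idle coordinate. For DDPM and SMLD, the tolerable normalized error is of order $\min(n,N_{\rm eff})^{-1/2}$. Our results concern worst-case data and an estimate that is held fixed during the reverse pass. The optimal tolerance for an estimate that is updated at every step remains open. So does the exact small-step constant without memory, which lies between $c_n$ and $\sqrt{n/\pi}$.

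## Appendix A. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** The process $\bar A_t^{-1}x_t=x_0+\sum_{j\le t}\bar A_j^{-1}B_ju_j$ has independent nondegenerate increments and covariance $\Gamma_t^{-1}$. Hence $\Gamma_t$ is strictly decreasing. The Gaussian vectors $y_t=\Gamma_t\bar A_t^{-1}x_t$ satisfy $\mathbb Ey_t=\Gamma_tx_0$ and $\operatorname{Cov}(y_j,y_t)=\Gamma_t$ for $j\le t$. Therefore $y_{t-1}-y_t$ is independent of $y_t$, with mean $(\Gamma_{t-1}-\Gamma_t)x_0$ and covariance $\Gamma_{t-1}-\Gamma_t$. Substitution in (2) gives the claim. ∎

**Proposition 1.** In the coordinates (2), the two runs start at distinct points. Condition on the past, and suppose that their current positions $y$ and $y'$ are distinct. Their next positions $f(v)$ and $f'(v)$ have laws $\mathcal N(y,\Delta_k)$ and $\mathcal N(y',\Delta_k)$. Since $m=n$, both maps are injective on a common Borel set $D$ of full measure.

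Let $E=\{v\in D:f(v)=f'(v)\}$. Its injective image $f(E)$ is Borel. Every subset of $f(E)$ has the same preimage in $D$ under both maps, so the two Gaussian laws agree on the Borel subsets of $f(E)$. Their densities agree only on a hyperplane. Thus $f(E)$ and $E$ are null, and the next positions are almost surely distinct. Induction finishes the proof. ∎

## Appendix B. Proofs of Lemma 2 and Proposition 2

**Lemma 2.** Note that $m\ge2$. Generate $\omega_k$ from the first coordinate of $v=v_t$, and fix a Borel isomorphism $\iota:\mathbb R^m\to\mathbb R$. The other coordinates of $v$ are independent of $X_k$, so the conditional law of $\iota(v)$ given $X_k$ has no atoms. Choose a version of its distribution function $Q(X_k,\cdot)$ that is jointly Borel in all parameters.

We apply the transformation of Rosenblatt (1952). The variable $Q(X_k,\iota(v))$ is uniform and independent of $X_k$. Together with $X_k$, it determines $v$ almost surely through the conditional quantile function. Map it, invertibly off null sets, to a standard Gaussian vector in $\mathbb R^{m-n}$, and use that vector as the idle part of $u_t$.

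Given $(x_t,x_0)$, the other $n$ coordinates of $u_t$ are an invertible affine function of $X_k$. This defines $\psi_t$ and its inverse, and Lemma 1 shows that $\psi_t$ has the required law. Memory only adds parameters. ∎

By Lemma 2, it suffices to describe rules in the coordinates (2).

**Proposition 2(1).** Let $(Y_i,T_i)$ be a unit-rate Poisson process on $\mathbb R^n\times(0,\infty)$, and let $\varphi_a$ be the density of $\mathcal N(a,I)$. Let $\Pi(a)$ be the point $Y_i$ that minimizes $T_i/\varphi_a(Y_i)$. Then $\Pi(a)\sim\mathcal N(a,I)$ (Li and El Gamal, 2018).

As in Angel and Spinka (2019) and Li and Anantharam (2019a), the void probabilities give

$$\mathbb P(\Pi(a)=\Pi(b))=\int\Big(\int\max\Big\{\frac{\varphi_a(y')}{\varphi_a(y)},\frac{\varphi_b(y')}{\varphi_b(y)}\Big\}dy'\Big)^{-1}dy
=\mathbb E\,\frac1{1+\mathbb E[(e^{(b-a)\cdot(Y'-Y)}-1)_+\mid Y]},$$

where $Y,Y'$ are independent with law $\mathcal N(a,I)$. Since $1/(1+x)\ge1-x$, the disagreement probability is at most $|a-b|/\sqrt\pi+O(|a-b|^2)$. Subdividing the segment from $a$ to $b$ removes the quadratic term.

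At one step with largest $\lambda_k$, set $X_k=\sqrt{\lambda_k}\,\Pi(X_{k-1}/\sqrt{\lambda_k})$. At every other step add common Gaussian noise, which preserves differences. Then $d(a,b)\le|a-b|\sqrt{N_{\rm eff}/\pi}$.

**Proposition 2(2).** In the flow of Arratia (1979), Brownian particles start from all points of the line and move independently until they meet and merge. At each positive time, the flow is a random nondecreasing map with locally finite range.

At step $k$, apply an independent copy to coordinate $i$ for time $(\Delta_k)_{ii}$. Each coordinate runs for total time one. Its gap is a Brownian motion of variance rate two absorbed at zero, and it survives with probability at most $|a_i-b_i|/\sqrt\pi$. Hence $d(a,b)\le\|a-b\|_1/\sqrt\pi\le|a-b|\sqrt{n/\pi}$.

**Proposition 2(3).** First let $n=1$. Run the Arratia flow until time $\lambda_1$. The distance $D$ between the particles from $a$ and $b$ then has mean $|a-b|$, because the flow preserves order.

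Group the particles using a uniformly shifted grid of mesh $\Lambda$. Each group is finite, and our two particles are in different groups with probability at most $|a-b|/\Lambda$. Within each group, number the distinct current positions from the left. Move the $j$th by $(-1)^j\,dW$, where $W$ is a new Brownian motion. Merge particles of the group when they meet, and renumber.

Each particle is Brownian by Lévy's characterization. Two initially adjacent particles move as reflections of each other until they merge. A gap of length $g$ therefore survives to time one with probability $\tau(g/\sqrt{1-\lambda_1})$. Summing over the gaps that make up $D$ gives

$$d(a,b)\le|a-b|\Big(\frac1\Lambda+\frac1{\sqrt{2\pi(1-\lambda_1)}}\Big).$$

For general $n$, use independent copies along the columns of a Haar orthogonal matrix $O$, which is included in the first seed. Observe the motion at times $\lambda_1+\dots+\lambda_k$. Since $\mathbb E\|O^\top(a-b)\|_1=n\kappa_n|a-b|$, letting $\Lambda\to\infty$ proves the claim. ∎

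## Appendix C. Proofs of Theorems 1 and 2

We begin with a chaining estimate of Rademacher–Menshov type.

**Lemma 3.** *Let $n\ge2$, and let $\nu$ be uniform on the unit sphere of a hyperplane in $\mathbb R^n$. Let $\chi_1\ge\dots\ge\chi_N$ be indicator functions of $\nu$. Put $\theta_k=\mathbb E\chi_k$ and $\bar\nu_k=\mathbb E[\chi_k\nu]$. With $0/0=0$,*

$$\sum_k\frac{\bar\nu_k^\top\Delta_k\bar\nu_k}{\theta_k}\le\frac Cn.$$

*Proof.* Using extra randomness, write $\chi_k=\mathbf 1\{\rho\le\theta_k\}$ with $\rho$ uniform on $(0,1]$. For an interval $J$, let $w(J)=\mathbb E[\nu\mathbf 1\{\rho\in J\}]$. For unit vectors $e$ we have $\mathbb E(e\cdot\nu)^4\le3/(n-1)^2$. Hölder's inequality therefore gives $|w(J)|^2\le C|J|^{3/2}/n$.

Split $(0,\theta_k]$ into dyadic intervals $J_{k,j}$, $j\ge0$, each empty or of length $2^{-j}$. The $i$th dyadic interval of length $2^{-j}$ is used only when $\theta_k\ge i2^{-j}$. Since $\sum_k\Delta_k=I$,

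$$\sum_k\frac{|\Delta_k^{1/2}w(J_{k,j})|^2}{\theta_k}\le\sum_{i=1}^{2^j}\frac{2^j}{i}\cdot\frac{C2^{-3j/2}}n\le\frac{C(1+j)2^{-j/2}}n.$$

The square roots are summable in $j$, and Minkowski's inequality gives the result. ∎

Fix a causal coupling, and let $z$ be as in Theorem 2. We prove that

$$\inf_{|a-b|=\delta}\big(1-d(a,b)\big)\le C\,\frac{\sqrt{\log(2+z)}}z. \tag{5}$$

If $n=1$, then $z\le\delta$ and (5) follows from (3). Assume $n\ge2$.

**Step 1: a planar inequality.** Let $a_1,a_2,a_3$ form an equilateral triangle of side $\delta$, with indices modulo three. Put $e_i=(a_{i+1}-a_i)/\delta$. Let $\nu_i$ be the inward unit normal to that side, in the plane of the triangle. For any $\zeta_1,\zeta_2,\zeta_3\in\mathbb R^n$, define

$$F_i=\zeta_{i+1}-\zeta_i,\quad M_i=\tfrac12(\zeta_i+\zeta_{i+1}),\quad \ell_i=e_i\cdot F_i,\quad h_i=\nu_i\cdot F_i.$$

Then

$$\sum_i\ell_i^2\le3\sum_ih_i^2+2\sqrt3\sum_i\big[(e_i\cdot M_i)h_i-(\nu_i\cdot M_i)\ell_i\big]. \tag{6}$$

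To check this, project onto the plane and identify it with $\mathbb C$ so that $\nu_i=\mathrm i\,e_i$. Since $\sum_iF_i=0$, we can write $F_i=\alpha e_i+\beta\bar e_i$. Then $\ell_i+\mathrm i\,h_i=\alpha+\beta\bar e_i^{\,2}$, so

$$\sum_i\ell_i^2=3(\operatorname{Re}\alpha)^2+\tfrac32|\beta|^2,\qquad \sum_ih_i^2=3(\operatorname{Im}\alpha)^2+\tfrac32|\beta|^2.$$

The last sum in (6) equals $\sum_i\zeta_i\wedge\zeta_{i+1}=F_1\wedge F_2=\frac{\sqrt3}2(|\alpha|^2-|\beta|^2)$. The right side of (6) thus exceeds the left by $12(\operatorname{Im}\alpha)^2$. Writing a Jacobian as a boundary term in this way is the classical device behind Korn's first inequality.

Now take $\zeta_i=\xi_k(a_i)$. The expression

$$(e_i\cdot M_i)h_i+(\nu_i\cdot M_i)\ell_i=(e_i\cdot\zeta_{i+1})(\nu_i\cdot\zeta_{i+1})-(e_i\cdot\zeta_i)(\nu_i\cdot\zeta_i)$$

has conditional mean zero given $\mathcal F_{k-1}$, because both increments have the same conditional law. Hence

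$$\sum_i\mathbb E[\ell_i^2\mid\mathcal F_{k-1}]\le\sum_i\mathbb E\big[3h_i^2-4\sqrt3(\nu_i\cdot M_i)\ell_i\mid\mathcal F_{k-1}\big]. \tag{7}$$

**Step 2: stopping and averaging.** Fix $K\ge1$. Let $\chi_k$ indicate that $|X_j(a_{i+1})-X_j(a_i)|\le K$ for all $i$ and all $j<k$. It is $\mathcal F_{k-1}$-measurable.

Place the triangle by a random map $a\mapsto Y+Oa$, independent of the coupling. Here $O$ is Haar orthogonal and $Y$ is uniform in a ball whose radius tends to infinity. All $o(1)$ terms refer to this limit. Changing which point of the triangle is sent to $Y$ changes its law by $o(1)$ in total variation. Given the triangle, each summed expectation in (8) below is bounded, since $\sum_k\Delta_k=I$.

Multiply (7) by $\chi_k$, sum over $k$, and average. With the centroid at $Y$, the three sides contribute equally. We may therefore keep only the first side and then put its midpoint at $Y$. Given $(a_1,a_2)$, the normal $\nu=\nu_1$ is now uniform on the unit sphere of $e_1^\perp$.

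From here on, $F_k,M_k,\ell_k,h_k$ denote the quantities of the first side at step $k$. We have shown that

$$V:=\sum_k\mathbb E[\chi_k\ell_k^2]\le3\sum_k\mathbb E[\chi_kh_k^2]-4\sqrt3\sum_k\mathbb E[\chi_k(\nu\cdot M_k)\ell_k]+o(1). \tag{8}$$

**Step 3: bounding the two terms.** Let $\chi_k'\ge\chi_k$ be the analogous indicator for the first side alone. Neither $\chi'_k$ nor $F_k$ depends on $\nu$. Also $|\sum_k\chi_k'F_k|\le2K+\max_k|F_k|$ and $\mathbb E\max_k|F_k|^2\le4\mu$. Orthogonality of martingale increments gives

$$\sum_k\mathbb E[\chi_kh_k^2]\le\frac1{n-1}\,\mathbb E\Big|\sum_k\chi_k'F_k\Big|^2\le\frac{8(K^2+\mu)}{n-1}.$$

For the other term, average over $\nu$ alone and put $\theta_k=\mathbb E_\nu\chi_k$ and $\bar\nu_k=\mathbb E_\nu[\chi_k\nu]$. Given $(a_1,a_2)$, both are $\mathcal F_{k-1}$-measurable. The conditional second moment of $\bar\nu_k\cdot M_k$ is therefore at most $\bar\nu_k^\top\Delta_k\bar\nu_k$. By Cauchy–Schwarz and Lemma 3,

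$$\Big|\sum_k\mathbb E[(\bar\nu_k\cdot M_k)\ell_k]\Big|^2\le\mathbb E\Big[\sum_k\frac{\bar\nu_k^\top\Delta_k\bar\nu_k}{\theta_k}\Big]\sum_k\mathbb E[\theta_k\ell_k^2]\le\frac{CV}n.$$

Substitution in (8) gives $V\le C(K^2+\mu)/n+C\sqrt{V/n}+o(1)$. Hence

$$V\le\frac{C(K^2+\mu)}n+o(1).$$

**Step 4: three particles rarely merge.** Suppose that the three values $X_N(a_i)$ coincide. If $\chi_N=1$, then $\sum_k\chi_k\ell_k=-\delta$. By Chebyshev's inequality, this has probability at most $V/\delta^2$.

If $\chi_N=0$, some pair exceeded distance $K$ and later merged. Applying (3) at each pair's first such time bounds this probability by $3e^{-K^2/8}$. With $K^2=16\log(2+z)$, the probability $q_3$ that all three coincide satisfies

$$q_3\le\frac{C\log(2+z)}{z^2}+o(1).$$

**Step 5: from triples to pairs.** Place a regular simplex $b_0,\dots,b_n$ of side $\delta$ in the same random way. Let $Z$ count the indices $i\ge1$ with $X_N(b_i)=X_N(b_0)$, and put $q=\mathbb EZ/n$. Then

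$$n^2q^2\le\mathbb EZ^2\le nq+n^2q_3+o(1).$$

By (3), $q/n\le e^{-\delta^2/8}/n\le8/z^2$. Thus $q^2\le C\log(2+z)/z^2+o(1)$, which proves (5).

**Theorem 2.** Inequality (5) is the second claim. It also gives $p_{\rm mem}\ge1/2$ whenever $z$ exceeds a universal constant. The first claim follows from (4). ∎

**Theorem 1.** In the scalar case, write $\xi_k=\sqrt{\lambda_k}\,g_k$ with $g_k$ standard Gaussian. We have $|g_k|^2\le2n+2(|g_k|-\sqrt n)_+^2$. The Gaussian Poincaré inequality gives $\mathbb E(|g_k|-\sqrt n)_+^2\le\operatorname{Var}|g_k|\le1$. Since $\sum_k\lambda_k=1$, it follows that $\mu\le2n/N_{\rm eff}+2$. Therefore $n/(1+\mu)\ge\min(n,N_{\rm eff})/5$. Theorem 2 now gives the lower bounds, and Proposition 2 gives the upper bound. ∎

## Appendix D. Proof of Theorem 3

By (4), $p_{\rm mem}(\delta)/\delta\le\liminf_{\delta'\downarrow0}p_{\rm mem}(\delta')/\delta'$ for every $\delta$. Hence the limit $L$ exists, and it is positive by (3). Assume that it is finite. For $K>0$ and $\varepsilon_k=\mathbb P(|\xi_k|>K)$, we prove

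$$L\ge n\kappa_n\,\frac{\tau(2K)}{2K}\Big(1-2\sum_k\varepsilon_k\Big). \tag{9}$$

We may assume that the last factor is positive. The idea is that the derivative of $a\mapsto X_k(a)$ starts with trace $n$ and ends up consisting only of jumps. Each jump has rank one and is typically small when it first appears, so a large area of jumps is needed.

Let $\Theta=(0,1)^n$, and let $\mathcal H$ be $(n-1)$-dimensional Hausdorff measure. We use the following facts about bounded functions $g$ of bounded variation (BV), from Ambrosio et al. (2000).

- **Structure** (Theorem 3.78, Proposition 3.92). The set $S_g$ where $g$ has no approximate limit $\tilde g$ is countably rectifiable, with normal $\nu$. We have $Dg=\tilde Dg+(g^+-g^-)\nu^\top\mathcal H|_{S_g}$. The diffuse part $\tilde Dg$ vanishes on sets of $\sigma$-finite $\mathcal H$-measure.
- **Traces** (Theorem 3.77). One-sided approximate limits $g^\pm$ exist $\mathcal H$-almost everywhere on any oriented countably rectifiable set.
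- **Chain rule** (Theorem 3.96). For $f\in C^1$, $\tilde D(f\circ g)=\nabla f(\tilde g)\tilde Dg$.
- **Partitions** (Theorem 4.17). For a countable partition with summable perimeters, the points where no cell has density one have $\mathcal H$-measure equal to half the sum of the perimeters.

For bounded scalar $f$ and $U$ uniform on the unit sphere, lower semicontinuity of directional variation and Fatou's lemma give

$$\kappa_n|Df|(\Theta)\le\liminf_{i\to\infty}\ i\;\mathbb E_U\int_\Theta|f(a+U/i)-f(a)|\,da. \tag{10}$$

**Step 1: a Lipschitz coupling.** Choose $\delta_j\to0$ and causal couplings with $d_j(a,b)\le(L+o(1))\delta_j$ for $|a-b|\le\delta_j$. Then $d_j(a,b)\le(L+o(1))(|a-b|+\delta_j)$ for all $a,b$.

Pass to a weak subsequential limit of the arrays $(\xi_k(a))$ indexed by rational $a$. In its natural filtration, the limit retains the Gaussian laws and the independence from the past. The set $\{x\ne x'\}$ is open, so $d(a,b)\le L|a-b|$ in the limit. By (3) and the subadditivity of $\tau$,

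$$\mathbb E\,\tau(|\xi_k(a)-\xi_k(b)|)\le2L|a-b|. \tag{11}$$

Thus, for every real $a$, the values of $\xi_k$ along the dyadic approximations to $a$ converge almost surely. These limits define a jointly Borel causal coupling on $\mathbb R^n$ with the same bounds. The probability space is standard Borel, so regular conditional probabilities $\mathbb P_k$ given $\mathcal F_k$ exist.

**Step 2: the final partition.** Fix $a$. The probability that the level set of $X_N$ through $a$ is Lebesgue-null is at most the average of $d(a,\cdot)$ over any ball about $a$. It is therefore zero. Almost surely, countably many level sets of positive measure cover almost all of $\Theta$.

Apply (10) to their indicators and use Fatou's lemma. The expected sum of their perimeters in $\Theta$ is at most $2L/\kappa_n$. Let $S=S_{\tanh X_N}$, with $\tanh$ applied coordinatewise. Then

$$\mathbb E\,\mathcal H(S)\le L/\kappa_n,\qquad \tilde Df(X_N)=0\ \text{ for all bounded Borel }f. \tag{12}$$

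**Step 3: the intermediate fields.** By (10) and (11), $g_k=\tanh(\xi_1,\dots,\xi_k)$ is almost surely BV, and $\mathbb E|Dg_k|(\Theta)<\infty$. The sets $S_k=S_{g_k}$ increase with $k$. Put $S_0=\varnothing$.

We read the limits $\tilde\xi_j$ and $\xi_j^\pm$ through $\tanh$, so they lie in $[-\infty,\infty]^n$. They are limits of local averages and hence jointly measurable. Compactly supported functions are set to zero at infinite points. Where the approximate limits are finite, define

$$\tilde D\xi_j=\operatorname{diag}(\cosh^2\tilde\xi_j)\,\tilde D\tanh\xi_j,\qquad \tilde DX_k=I\,da+\sum_{j\le k}\tilde D\xi_j.$$

For almost every past, under $\mathbb P_k$, the later increments at Lebesgue-almost every point are independent with laws $\mathcal N(0,\Delta_j)$. Average continuous test functions over shrinking balls or half-balls and use bounded convergence. This gives:

> $(*)$ If approximate limits, or one-sided approximate limits from one fixed side, of some later increments exist $\mathbb P_k$-almost surely at a given point, then they have that same joint law.

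**Step 4: the trace identity.** Fix $K'>K$. Choose a radial, $1$-Lipschitz map $\phi\in C_c^1(\mathbb R^n;\mathbb R^n)$ with $\phi(x)=x$ for $|x|\le K$ and $|\phi|\le K'$. Put $C_k=\mathbb E\nabla\phi(\xi_k)$, so that $\|C_k-I\|\le2\varepsilon_k$. Define matrix weights by

$$P_0=I,\qquad P_k=P_{k-1}C_k^{-1}\nabla\phi(\tilde\xi_k)\ \text{ off }S_k,\qquad P_k=0\ \text{ on }S_k.$$

They satisfy $\|P_{k-1}C_k^{-1}\|\le(1-2\sum_j\varepsilon_j)^{-1}$. Let

$$I_k=\mathbb E\int_\Theta\operatorname{tr}(P_k\,d\tilde DX_k).$$

These integrals converge absolutely because $\phi$ has compact support. Clearly $I_0=n$.

We also have $I_N=0$. To see this, take $\beta\in C_c^1(\mathbb R^{nN})$ equal to one near $(\operatorname{supp}\phi)^N$, and write $\xi=(\xi_1,\dots,\xi_N)$. On $\Theta$ we have $\beta(\xi)X_N=\beta(\xi)f(X_N)$ for a bounded truncation $f$. On $\{P_N\ne0\}$, the chain rule shows that the diffuse derivative of the left side is $\tilde DX_N$. By (12), that of the right side is zero there.

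Next split $\tilde DX_k=\tilde DX_{k-1}+\tilde D\xi_k$. The measure $\mathbf 1\{P_{k-1}\ne0\}|\tilde DX_{k-1}|$ is determined by the past and does not charge $S_k$. By Fubini's theorem and $(*)$, we have $\mathbb E_{k-1}P_k=P_{k-1}$ almost everywhere for this measure. Therefore

$$I_k=I_{k-1}+\mathbb E\int_\Theta\operatorname{tr}\big(P_{k-1}C_k^{-1}\,d\tilde D\phi(\xi_k)\big).$$

The function $a\mapsto\mathbb E_{k-1}\phi(\xi_k(a))$ is almost everywhere constant, so the finite measure $\mathbb E_{k-1}D\phi(\xi_k)$ is zero. In the last integral we may thus replace the diffuse part by minus the jump part.

Put $J_k=\phi(\xi_k^+)-\phi(\xi_k^-)$ and $Z_k=S_k\cap\{P_{k-1}\ne0\}$. The sets $Z_k\subset S_k\setminus S_{k-1}$ are disjoint. Summing over $k$ gives

$$n=\sum_k\mathbb E\int_{Z_k}\nu^\top P_{k-1}C_k^{-1}J_k\,d\mathcal H\le\frac{\sum_k\mathbb E\int_{Z_k}|J_k|\,d\mathcal H}{1-2\sum_k\varepsilon_k}. \tag{13}$$

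**Step 5: jumps survive.** We claim that, for $\mathcal H$-almost every $a\in Z_k$,

$$\mathbb P_k(a\in S)\ge\tau(|J_k(a)|). \tag{14}$$

At such a point, the earlier increments have finite approximate limits. By the trace theorem, Fubini's theorem and $(*)$, the sum of the later increments has law $\mathcal N(0,\sum_{j>k}\Delta_j)$ on each side. There are three cases.

- If both $\xi_k^\pm$ are finite, the two traces of $X_N$ differ with probability at least $\tau(|\xi_k^+-\xi_k^-|)\ge\tau(|J_k|)$, as in (3).
- If exactly one is finite, the two traces differ almost surely.
- If neither is finite, then $J_k=0$.

This proves (14). Since $|J_k|\le2K'$ and $\tau$ is concave, (12) and (14) give

$$\sum_k\mathbb E\int_{Z_k}|J_k|\,d\mathcal H\le\frac{2K'}{\tau(2K')}\sum_k\mathbb E\,\mathcal H(S\cap Z_k)\le\frac{2K'}{\tau(2K')}\cdot\frac L{\kappa_n}.$$

Combine this with (13) and let $K'\downarrow K$ to obtain (9).

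**Step 6: the constant.** We have $\tau(2K)/(2K)\ge(1-K^2/6)/\sqrt{2\pi}$. Markov's inequality gives

$$\sum_k\varepsilon_k\le\frac{3\sum_k(\operatorname{tr}\Delta_k)^2}{K^4}\le\frac{3n\eta}{K^4}.$$

The claimed bound is trivial unless $2(n\eta)^{1/3}<1$. In that case take $K^2=4(n\eta)^{1/3}$ in (9), which yields $L\ge c_n(1-2(n\eta)^{1/3})$.

For scalar processes, $\eta=n/N_{\rm eff}$ and $\lambda_1\le1/N_{\rm eff}$. Together with Proposition 2(3), this shows that $L\to c_n$ as $N_{\rm eff}\to\infty$. ∎
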